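# How often can a vector autoregression regenerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Regenerative bootstrap methods need many regeneration blocks, and these become scarce in high dimension. We ask how much of this loss is unavoidable for a VAR(1) process. For a stable matrix $F$, let $\Lambda(F)$ be the supremum of the regeneration rate over all splittings and all innovation laws with an absolutely continuous part. We prove that $\Lambda(F)$ depends only on the moduli of the eigenvalues of $F$, and we determine it up to absolute constants for every $F$. In high dimension we also find the exact constant. If $F$ has $k$ nonzero eigenvalues, all of modulus $\rho$, then $\Lambda(F)\sim\log(1/\rho)/(e\log k)$ as $k\to\infty$. Splitting over several steps gains exactly the factor $e$. When the eigenvalues shrink polynomially with the dimension, the limiting rate is a staircase with values $1,\ 1/4,\ 4/27,\dots$ For log-concave innovations the loss is always exponential: the rate is at most $\prod_i(1+r_i)^{-1}$, where the $r_i$ are the eigenvalue moduli.

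*Keywords:* VAR process, Regeneration rate, Small set, Nummelin splitting, Curse of dimensionality, Rearrangement

## 1. Introduction and motivations

Nummelin's splitting technique [12] cuts the path of a Markov chain into independent blocks. Resampling them gives the regenerative block bootstrap [1] and its variants [5]. The effective sample size of these methods is the number of blocks.

Bertail, Dudek and Łukasiewicz [2] point out that splitting becomes impractical in high dimension. For a VAR(1) process with a low-rank coefficient matrix, they pass to a reduced chain. They then search among hyper-rectangles for the small set that gives the most blocks. This raises a question that comes before any algorithm.

> Given the coefficient matrix, how many regenerations can there be at all? Is the curse of dimensionality caused by the choice of small set, by the law of the noise, or by the linear dynamics?

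We show that the dynamics alone impose a logarithmic loss, and we compute it. Log-concave noise imposes an exponential loss, whatever the small set. In both cases the relevant parameter is the decay of the eigenvalues rather than the rank.

The closest earlier results concern particular kernels. Gilks, Roberts and Sahu [9] found an exponentially small regeneration probability for a splitting of the random walk Metropolis sampler. Qin and Hobert [13] showed that one-step drift and minorization bounds degenerate for an isotropic Gaussian autoregression, because no set has both large mass and a large minorization constant. For fixed Gaussian noise, optimizing the splitting is an instance of the forward-reverse Brascamp–Lieb problem, which is saturated by Gaussian functions [7]. These arguments start from an explicit transition density. Here the innovation law is arbitrary, and the stationary law is an unknown infinite convolution. I know of no earlier bound in this generality.

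The product $\prod_i(1+r_i)$ appears in an inequality of Krachun and Petrov [11] for the volume of $K+FK$. Their use of the Brunn–Minkowski inequality along invariant subspaces, and their approximation of a matrix by similar ones, are models for two steps below.

Section 2 defines the regeneration rate and Section 3 states the theorems. Section 4 gives the construction behind the lower bounds, and Section 5 lists what remains open. The proofs are in the Appendix.

## 2. Markov chains

### 2.1. VAR(1) processes and splitting

Consider the chain $X_{t+1}=FX_t+\epsilon_{t+1}$ in $\mathbb R^d$, with i.i.d. innovations of law $Q$.

**Assumption 1.** *The spectral radius of $F$ is less than one. The law $Q$ has a nonzero absolutely continuous part, and $\int\log(1+|z|)\,Q(dz)<\infty$.*

We call such laws *admissible*. They include all those allowed by Assumption 3 of [2]. The stationary law $\mu$ is that of $X=\sum_{j\ge0}F^j\epsilon_j$.

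A *minorization* is a measurable function $s:\mathbb R^d\to[0,1]$ and a probability $\nu$ such that
$$Q(B-Fx)\ge s(x)\,\nu(B)\qquad\text{for all }x\text{ and all Borel sets }B.\tag{1}$$
A small set $S$ with constant $\delta$ corresponds to $s=\delta\mathbb 1_S$. The stationary split chain regenerates on average $n\,\mu(s)$ times in $n$ steps.

### 2.2. The regeneration rate

**Definition 2.1.** The *regeneration rate* $\lambda(F,Q)$ is the supremum of $\mu(s)$ over all minorizations. We put $\Lambda(F)=\sup_Q\lambda(F,Q)$, the supremum being over admissible laws.

Equivalently,
$$\lambda(F,Q)=\sup\{c:\ \mathrm{Law}(X_0,X_1)\ge c\,\nu'\otimes\nu\ \text{ for some probabilities }\nu',\nu\},\tag{2}$$
where the chain is stationary. Indeed, (1) gives the product $(s\mu)\otimes\nu$. Conversely, $s=c\,d\nu'/d\mu$ satisfies (1) outside a $\mu$-null set, on which we put $s=0$.

Formula (2) shows that $\lambda$ bounds the rate of any stationary sequence of cuts for which $X_0$ and $X_1$ are independent given a cut between them. It also gives a projection inequality. If $P$ is a surjective linear map and $PF=GP$, then
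$$\lambda(F,Q)\le\lambda(G,Q\circ P^{-1}).\tag{3}$$
In particular, similar matrices have the same $\Lambda$.

One may also split the skeleton $(X_{\ell t})_t$. It is a VAR(1) process with matrix $F^\ell$ and innovation law $Q_\ell=\mathrm{Law}(\sum_{j<\ell}F^j\epsilon_j)$. The blocks of the full path are then only 1-dependent in general [2, Remark 2.1]. The best number of cuts per unit time obtained in this way is
$$\bar\Lambda(F)=\sup_{Q}\ \sup_{\ell\ge1}\ \ell^{-1}\lambda(F^\ell,Q_\ell)\ \ge\ \Lambda(F).$$

## 3. Main results

Let $r_1\ge r_2\ge\cdots$ be the moduli of the eigenvalues of $F$, counted with multiplicity and followed by zeros. Put $\gamma_i=\log(1/r_i)\in(0,\infty]$.

### 3.1. Reduced Markov chain

**Theorem 3.1.** *Let $F$ and $F'$ be stable matrices, possibly of different sizes. If $r_i(F')\le r_i(F)$ for all $i$, then $\Lambda(F)\le\Lambda(F')$. In particular, $\Lambda(F)$ depends only on the moduli of the nonzero eigenvalues.*

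If $F=\alpha\beta^\top$, the reduced chain $\beta^\top X_t$ of [2] has matrix $\beta^\top\alpha$, with the same nonzero eigenvalues. Every bound below is therefore the same for the original and the reduced chain.

**Remark 3.1.** For a fixed $Q$, inequality (3) can be strict. Take standard Gaussian noise in $\mathbb R^2$ and $F(x_1,x_2)=(0,x_1/2)$. The reduced chain is a multiple of the first coordinate, which is i.i.d. and regenerates at every step. The original chain is not i.i.d. So, contrary to [2, Remark 3.1], regeneration times of the reduced chain need not cut the original path into independent blocks. We do not use that claim.

### 3.2. Order of the best rate

Define
$$m=m(F)=\max\Big\{1,\ \max_{k\ge2}\frac{\log k}{\gamma_k}\Big\},\qquad T(F)=\max\Big\{m,\ \sqrt{m/\gamma_1}\Big\}.$$
Thus $m$ is the least number, not smaller than one, such that $r_k^m\le1/k$ for all $k$.

**Theorem 3.2.** *For every stable matrix $F$, in every dimension,*
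$$\frac1{33\,T(F)}\ \le\ \Lambda(F)\ \le\ \bar\Lambda(F)\ \le\ \frac{53}{T(F)}.$$

Hence $T(F)$ is the shortest possible mean block length, up to absolute constants. For $F=e^{-\gamma}I_k$, the best rate has order $\min(1,\sqrt\gamma)$ if $k=1$ and $\min(1,\gamma/\log k)$ if $k\ge2$. If $r_i\le(i+1)^{-a}$ for some $a>0$, it is bounded below by a constant depending only on $a$, whatever the rank.

### 3.3. Exact constants in high dimension

**Theorem 3.3.** *Along any sequence of stable matrices with $m\to\infty$ and $m\gamma_1\to\infty$,*
$$\Lambda(F)\sim\frac1{e\,m},\qquad \bar\Lambda(F)\sim\frac1m .$$
*Gaussian innovations suffice for the second equivalence.*

The second hypothesis follows from the first when the spectral radius stays away from one. It cannot simply be dropped, since Theorem 3.2 gives $m\Lambda\to0$ when $m\gamma_1\to0$.

The mechanism is easiest to see for $F=\rho I_k$. An innovation hides the previous state only if it is about $k$ times larger. It then takes $m$ steps to shrink by the factor $k$. If large innovations occur with probability $p$, the useful ones therefore have frequency about $p(1-p)^m$. This leads to the constants
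$$\kappa_J=\max_{0\le p\le1}p(1-p)^J=\frac{J^J}{(J+1)^{J+1}}\sim\frac1{eJ},$$
which appear exactly when $m$ stays bounded.

**Theorem 3.4.** *For every stable $F$ and every integer $J\ge1$,*
$$\Lambda(F)\le\kappa_J+\prod_i(1+r_i^J)^{-1}.$$
*Along any sequence with $\sum_ir_i^J\to\infty$ and $\sum_ir_i^{J+1}\to0$, we have $\Lambda(F)\to\kappa_J$. If $\sum_ir_i\to0$, then $\Lambda(F)\to1$.*

For example, $\Lambda(d^{-a}I_d)$ tends to $1$ if $a>1$, to $1/4$ if $1/2<a<1$, and to $4/27$ if $1/3<a<1/2$.

### 3.4. Log-concave innovations

Let $\Lambda_{\rm lc}(F)$ be the supremum of $\lambda(F,Q)$ over laws with a log-concave density. Put $\Gamma(F)=\prod_i\sqrt{(1-r_i)/(1+r_i)}$.

**Theorem 3.5.** *For every stable $F$,*
$$\Lambda_{\rm lc}(F)\le\prod_i\frac1{1+r_i}.$$
*Moreover, $\Gamma(F)\le\Lambda_{\rm lc}(F)\le\Gamma(F)^{c}$ for an absolute constant $c>0$.*

Suppose that $F$ has thirty eigenvalues of modulus at least $0.8$ and that the noise is log-concave. Then every one-step splitting, of the original or the reduced chain, has mean block length at least $1.8^{30}>4\cdot10^7$. This holds even when the transition density is known.

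## 4. A nearly optimal choice of the minorization

The lower bounds come from contaminated normal laws $p\,N(0,\Omega)+(1-p)\,N(0,\eta\Omega)$, with $\Omega$ positive definite and $\eta>0$. These have smooth positive densities and moments of all orders.

Take coordinates in which $\Omega=I$, and numbers $c_i\in(0,1)$. Completing the square shows that (1) holds with
$$\nu=N\big(0,\mathrm{diag}(1-c_i)\big),\qquad s(x)=p\prod_i\sqrt{1-c_i}\,\exp\Big(-\frac{(Fx)_i^2}{2c_i}\Big).\tag{4}$$

**Lemma 4.1.** *Let $p\in(0,1]$, let $J\ge0$ be an integer, and put $v_i=p\,r_i^{2J+2}/(1-r_i^2)$. The supremum of $\lambda(F,Q)$ over contaminated normal laws with weight $p$ is at least*
$$p(1-p)^J\prod_i\big(\sqrt{1+v_i}-\sqrt{v_i}\big),$$
*where $0^0=1$.*

## 5. Future directions

Theorem 3.4 leaves open the transition between two steps of the staircase, where $\sum_ir_i^J$ has a finite positive limit. The exact constant is also open when $m\gamma_1$ stays bounded, already for a scalar autoregression near a unit root.

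The upper bounds hold for every admissible law, whereas the lower bounds use favourable laws. It would be useful to locate particular families, such as the multivariate Student laws, between the logarithmic and exponential regimes.

## Appendix A. Proofs of the main results

We use the Brunn–Minkowski and Prékopa–Leindler inequalities [8], and the following two results. A star denotes symmetric decreasing rearrangement, with open balls as level sets.

* **Brascamp–Lieb–Luttinger [4].** For nonnegative functions on $\mathbb R^n$ and real $a_j$, the integral $\int f_0(\sum_ja_jz_j)\prod_jf_j(z_j)\,dz$ does not decrease when every function is replaced by its rearrangement.
* **Bobkov–Chistyakov [3].** For independent vectors in $\mathbb R^n$, one has $M(\sum_jU_j)^{-2/n}\ge e^{-1}\sum_jM(U_j)^{-2/n}$, where $M$ is the essential supremum of the density.

We use the second result in the following form. Suppose the density of $U_j$ is at most $C$ divided by the volume of a ball of radius $a_j$, with no condition if $a_j=0$. Then
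$$\mathbb P\Big(\Big|\sum_jU_j\Big|\le t\Big)\le C\,(\sqrt e\,t/\sigma)^n,\qquad\sigma^2=\sum_ja_j^2.\tag{A.1}$$
This extends to convergent series, since adding an independent vector does not increase $M$.

### A.1. Symmetrization

Let $F$ be invertible. Write $Q=q\,dz+Q_0$, where $\int q>0$ and $Q_0$ is a nonnegative measure. Put $S_N=\sum_{j<N}F^j\epsilon_j$.

The absolutely continuous part $h_K$ of the law of $S_K$ has mass at least $1-(1-\int q)^K$. For $N\ge K$,
$$\|\mathrm{Law}(S_N)-\mu\|\le2\Big(1-\int q\Big)^K+\mathbb E\big\|h_K-h_K(\cdot-(X-S_N))\big\|_1 .$$
So $S_N$ converges to $\mu$ in total variation, and $\mu$ is absolutely continuous.

A *system* consists of such $F,Q,q$, an integrable function $s$ with values in $[0,1]$, and a probability density $b$, satisfying
$$s(x)\,b(y)\le q(y-Fx)\qquad\text{for almost all }(x,y).\tag{A.2}$$
Its *value* is $\mu(s)$, which is at most $\lambda(F,Q)$ by (2).

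Conversely, every minorization with $\mu(s)>0$ gives a system. Since $\mu(s)\nu\le\mu$, the law $\nu$ has a density $b$. Take for $q$ the density of the absolutely continuous part of $Q$. Integrating (A.2) in $x$ shows that $s$ is integrable.

**Lemma A.1.** *Consider a system on an orthogonal sum $E\oplus E'$, with $\dim E=n$ and*
$$F=\begin{pmatrix}A&B\\0&F'\end{pmatrix}.$$
*Let $0<\rho\le\rho_0:=|\det A|^{1/n}$. Replace $F$ by $\rho I\oplus F'$, rearrange $s,b,q$ in the $E$ variable, and project $Q_0$ onto $\{0\}\oplus E'$. The result is a system whose value is at least as large. If $q$ is log-concave, so is its rearrangement.*

*Proof.* Rearrangement preserves integrals and does not increase the logarithmic moment. It preserves log-concavity, by the Brunn–Minkowski inequality applied to sections of the convex set $\{(z,t):q(z)>e^{-t}\}$.

*The constraint.* Fix $x',y'\in E'$ such that (A.2) holds for almost all $E$-components. For $a,a'>0$, consider the subsets of $E$
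$$S=\{s(\cdot,x')>a\},\qquad U=\{b(\cdot,y')>a'\},\qquad G=\{q(\cdot,y'-F'x')>aa'\}.$$
Suppose $S$ and $U$ have positive measure. By (A.2), the convolution $\mathbb 1_U*\mathbb 1_{-AS}$ vanishes almost everywhere outside $G+Bx'$. It is positive at every sum of a density point of $U$ and a density point of $-AS$. The Brunn–Minkowski inequality gives
$$|G|^{1/n}\ge|U|^{1/n}+\rho_0|S|^{1/n}.$$
Hence $s^*(x_1,x')>a$ and $b^*(y_1,y')>a'$ imply $q^*(y_1-\rho x_1,\,y'-F'x')>aa'$. This is (A.2) for the new system.

*The value.* In $\mathbb Es(S_N)$, fix the set $I$ of innovations drawn from $q$, their $E'$-components $z'_j$, and all the other innovations. Then the $E'$-component $x'$ of $S_N$ is fixed, and it is the same in both systems. If $I\neq\emptyset$, the remaining integral involves a fixed shift $w\in E$ and satisfies
$$\int s\Big(w+\sum_{j\in I}A^jz_j,\,x'\Big)\prod_{j\in I}q(z_j,z_j')\,dz\ \le\ \int s^*\Big(\sum_{j\in I}\rho_0^jz_j,\,x'\Big)\prod_{j\in I}q^*(z_j,z'_j)\,dz .$$
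This follows from [4] after the volume-preserving changes of variable $z_j\mapsto\rho_0^{-j}A^jz_j$.

On the right, integrating out all variables except $z_j$ leaves $q^*(z_j,z_j')$ times a symmetric decreasing function of $\rho_0^jz_j$. This is because convolution preserves the class of symmetric decreasing functions. So replacing each $\rho_0^j$ in turn by $\rho^j$ does not decrease the integral.

Finally $\mathbb P(I=\emptyset)\to0$ as $N\to\infty$, and convergence in total variation completes the proof. ∎

Let $D=\rho_1I_{n_1}\oplus\dots\oplus\rho_hI_{n_h}$. We identify a function of the Euclidean norms of the $h$ blocks with a function on $[0,\infty)^h$, and write $\rho u=(\rho_iu_i)_i$. Call a system with matrix $D$ *symmetric* if:

* $s,b,q$ are nonincreasing, lower semicontinuous functions of the block norms;
* $Q=q\,dz+(1-\int q)\,\delta_0$;
* for all $u,v\in[0,\infty)^h$,
$$s(u)\,b(v)\le q(v+\rho u).\tag{A.3}$$

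**Lemma A.2.** *Let $0<c<\lambda(F,Q)$, where $F$ may be singular. Let $D$ be as above, of size $k$, with its $i$-th diagonal entry in $(0,r_i]$ for each $i\le k$. Then there is a symmetric system with matrix $D$ and value greater than $c$. If $Q$ has a log-concave density, the new innovation law can be taken to have one too.*

*Proof.* We transform the system in five steps.

1. Use (3) to factor out the generalized kernel of $F$.
2. Put the resulting matrix in real Schur form, and apply Lemma A.1 with $\rho=\rho_0$ along each diagonal block in turn. The matrix becomes diagonal, with the nonzero $r_i$ as entries.
3. Use (3) to keep the $k$ largest entries.
4. Apply Lemma A.1 along each coordinate to lower the entries to those of $D$.
5. Apply Lemma A.1 along each block of $D$.

Rearrangement preserves order, so in the last step each rearrangement preserves the symmetry and monotonicity already obtained in the other blocks. The measure $Q_0$ ends at the origin. All steps preserve log-concavity.

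Replace each of the three functions $f$ by $f^-(u)=\lim_{t\downarrow0}f(u+t\mathbf 1)$. This changes it only on a null set and makes it lower semicontinuous. Given $u,v$ and $t>0$, the conditions
$$|x_i|<u_i+t,\qquad|y_i|<v_i+t,\qquad|y_i-\rho_ix_i|>v_i+\rho_iu_i\qquad(i\le h)$$
define a nonempty open set. It contains a pair satisfying (A.2), so $s(u+t\mathbf 1)\,b(v+t\mathbf 1)\le q^-(v+\rho u)$. Letting $t\downarrow0$ gives (A.3). ∎

### A.2. Three estimates

Consider a symmetric system. Let $W_j=(W_{j,i})_i$ be the block norms of $\epsilon_j$, and put
$$Z=\sum_{j\ge1}D^j\epsilon_j,\qquad\psi_n(t)=(1-t)^{n-1}\mathbb 1\{t<1\}.$$
Then $D^{-1}Z$ has law $\mu$ and is independent of $\epsilon_0$.

Integrate (A.3) in polar coordinates over a set $A$ of radii $v$, and substitute $w=v+\rho u$. With $\nu=b\,dy$, this gives
$$s(u)\,\nu(A)\le\mathbb E\Big[\prod_i\psi_{n_i}(\rho_iu_i/W_{0,i});\ W_0-\rho u\in A\Big],\tag{A.4}$$
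where the integrand is zero if $\epsilon_0=0$.

Next, let $f,g\ge0$ be even in each coordinate and nonincreasing in its absolute value. The one-dimensional rearrangement inequality, applied one coordinate at a time, gives
$$\int f(z+w)\,g(z)\,dz\le\int f(z)\,g(z)\,dz\qquad\text{for all }w.\tag{A.5}$$

The third estimate is the source of the logarithm.

**Lemma A.3.** *Let $0<\rho<1$. Let $A_0,A_1,\dots$ be i.i.d., nonnegative and not almost surely zero, with $\sigma^2=\sum_{j\ge1}\rho^{2j}A_j^2<\infty$ almost surely. For $n\ge1$,*
$$\mathbb E\min\Big(1,\frac{A_0^2}{n^2\sigma^2}\Big)\le\frac{2\log(1/\rho)}{\log(1+n^2)}.$$

*Proof.* The finite variables $V=\log\sigma^2$ and $V'=\log(\rho^2(A_0^2+\sigma^2))$ have the same law, and
$$V'-V=\log(1+A_0^2/\sigma^2)-2\log(1/\rho).$$
Truncate both to $[-K,K]$. The difference of the truncations has mean zero and is at least $-2\log(1/\rho)$. Fatou's lemma gives $\mathbb E\log(1+A_0^2/\sigma^2)\le2\log(1/\rho)$. By concavity, $\min(1,t/n^2)\le\log(1+t)/\log(1+n^2)$ for $t\ge0$. ∎

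### A.3. Proofs of the theorems

By rescaling its real Jordan basis, any stable matrix is similar to matrices $F_\eta$ that converge, as $\eta\downarrow0$, to a matrix $F_0$ with the same eigenvalues. Here $F_0$ is block diagonal, and each block is a scalar multiple of an orthogonal matrix.

**Proof of Lemma 4.1.** Apply (4) to $F_\eta$ and $Q=pN(0,I)+(1-p)N(0,\eta I)$. As $\eta\downarrow0$, the vector $F_\eta X$ converges in law to $\sum_{j\ge1}\xi_jF_0^jG_j$. Here the $\xi_j$ are Bernoulli$(p)$, the $G_j$ are standard Gaussian, and all are independent.

Given $(\xi_j)$, the coordinates of this sum are independent centred Gaussians with variances $V_i=\sum_{j\ge1}\xi_jr_i^{2j}$. Therefore $\mu(s)$ tends to
$$p\;\mathbb E\prod_i\sqrt{\frac{1-c_i}{1+V_i/c_i}}.$$
Restrict to the event $\xi_1=\dots=\xi_J=0$, given which $V_i$ has mean $v_i$. The product is convex in $(V_i)$, so Jensen's inequality gives the lower bound
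$$p(1-p)^J\prod_i\sqrt{\frac{c_i(1-c_i)}{c_i+v_i}}.$$
Take $c_i=\sqrt{v_i^2+v_i}-v_i$ if $v_i>0$, and let $c_i\downarrow0$ otherwise. ∎

We shall use the elementary bounds
$$\sqrt{1+v}-\sqrt v\ge\max\Big(e^{-\sqrt v},\frac1{1+2\sqrt v}\Big),\qquad v_i\le\frac{p\,r_i^{2J}}{2\gamma_i}.\tag{A.6}$$

**Proof of Theorem 3.1.** If $F'$ is nilpotent, Lemma 4.1 with $p=1$ and $J=0$ gives $\Lambda(F')=1$. Otherwise take matrices $F_\eta\to F_0$ similar to $F'$. Let $D$ consist of the nonzero blocks of $F_0$ with their orthogonal factors removed, in decreasing order.

For $0<c<\Lambda(F)$, Lemma A.2 gives a symmetric system for $D$ with value greater than $c$. Extend it to the kernel of $F_0$ by multiplying $b$ and $q$ by a standard Gaussian density. The value is unchanged, and (A.3) holds with $\rho_i=0$ on the new block. By rotation invariance, $F_0$ and $D\oplus0$ have the same stationary law $\mu_0$.

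For $t>0$, put $s_t(x)=s(x)\mathbb 1\{|x|<1/t\}$ and $b_t(v)=b(v+t\mathbf 1)$. If $\|F_\eta-F_0\|\le t^2$, then (A.3) and monotonicity give $s_t(x)b_t(y)\le q(y-F_\eta x)$. Hence
$$\Lambda(F')\ge\mu_\eta(s_t)\int b_t,$$
where $\mu_\eta$ is the stationary law for $F_\eta$. Now $\mu_\eta\to\mu_0$ weakly and $s_t$ is lower semicontinuous. Letting $\eta\downarrow0$ and then $t\downarrow0$ gives $\Lambda(F')\ge c$. ∎

**Proof of Theorem 3.2.** *Lower bound.* In Lemma 4.1 take $J=\lceil2m\rceil$ and $p=1/(J+1)$. Then $p(1-p)^J\ge1/(4em)$.

For $i\ge2$ we have $r_i^m\le1/i$ and $m\gamma_i\ge\log2$. So (A.6) gives $\sqrt{v_i}\le i^{-2}/(2\sqrt{\log2})$, and these numbers sum to less than $0.39$. The factor with $i=1$ is at least $(1+(m\gamma_1)^{-1/2})^{-1}\ge m/(2T)$. Hence $\Lambda\ge1/(8e^{1.39}T)\ge1/(33T)$.

*Upper bound.* Consider a symmetric system with one or two blocks, and put $g_i=\log(1/\rho_i)$. By (A.4),
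$$\mu(s)\le\mathbb E\prod_i\psi_{n_i}(|Z_i|/W_{0,i}).\tag{A.7}$$

We first make the blocks of $Z$ conditionally independent. Let $K(z,\cdot)$ be the uniform law on the product of the shells $\{y_i:2^{-1/n_i}|z_i|\le|y_i|\le|z_i|\}$, with $K(0,\cdot)=\delta_0$. Use as coordinates the volumes $t_i$ of the balls of radius $|z_i|$. The absolutely continuous part of $QK$ has density
$$\int_{t_i\le t_i'\le2t_i}q(t')\prod_i\frac{2\,dt'_i}{t'_i}\le(2\log2)^2q(t)\le2q(t).$$
So $2Q-QK$ is a probability.

We can therefore generate $\epsilon_j$, for $j\ge1$, as follows. Draw independently a fair coin $\xi_j\in\{0,1\}$ and vectors $\hat\epsilon_j\sim Q$ and $\epsilon_j^\circ\sim2Q-QK$. If $\xi_j=1$, draw $\epsilon_j$ from $K(\hat\epsilon_j,\cdot)$. Otherwise put $\epsilon_j=\epsilon^\circ_j$.

Let $\mathcal G$ be generated by $\epsilon_0$ and all the $(\xi_j,\hat\epsilon_j,\epsilon_j^\circ)$. Given $\mathcal G$, the blocks $Z_i$ are independent. Put $\sigma_i^2=\sum_{j\ge1}\xi_j\rho_i^{2j}|\hat\epsilon_{j,i}|^2$. Each shell has half the volume of its ball, so (A.1) gives
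$$\mathbb P(|Z_i|\le t\mid\mathcal G)\le\min\big(1,\,2(\sqrt e\,t/\sigma_i)^{n_i}\big)\le2\sqrt e\,t/\sigma_i .$$
The function $\psi_n$ is nonincreasing, is at most one, and has integral $1/n$. It follows that
$$\chi_i:=\mathbb E\big[\psi_{n_i}(|Z_i|/W_{0,i})\mid\mathcal G\big]\le2\sqrt e\,\min\Big(1,\frac{W_{0,i}}{n_i\sigma_i}\Big).$$

Apply Lemma A.3 with $A_j=\xi_j|\hat\epsilon_{j,i}|$ and $A_0=\xi_0W_{0,i}$, where $\xi_0$ is a further fair coin. Removing $\xi_0$ costs a factor two, so
$$\mathbb E\chi_i^2\le\frac{16e\,g_i}{\log(1+n_i^2)}.$$
The right side of (A.7) equals $\mathbb E\prod_i\chi_i$. Since there are at most two blocks, the Cauchy–Schwarz inequality yields
$$\mu(s)\le\prod_i\Big(\frac{16e\,g_i}{\log(1+n_i^2)}\Big)^{1/2}.$$

We use Lemma A.2 with three choices of $D$. In the last two, $k\ge2$ and $r_k>0$.

* One block of size one, with $\rho_1=r_1$, gives $\Lambda\le8\sqrt{\gamma_1}$.
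* Blocks of sizes $1$ and $k-1$, with $\rho_1=r_1$ and $\rho_2=r_k$, give $\Lambda\le53\sqrt{\gamma_1\gamma_k/\log k}$.
* Blocks of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$, with $\rho_1=\rho_2=r_k$, give $\Lambda\le46\,\gamma_k/\log k$. Indeed, the product of the two logarithms is at least $0.9(\log k)^2$. This is checked directly for $k=3$, and otherwise $1+\lfloor k/2\rfloor^2\ge k$.

Together with $\Lambda\le1$, these give $\Lambda(F)\le53/T(F)$. Finally, $m(F^\ell)\ge m(F)/\ell$ and $\gamma_1(F^\ell)=\ell\gamma_1(F)$. So $\ell\,T(F^\ell)\ge T(F)$, and the bound extends to $\bar\Lambda$. ∎

**Proof of Theorem 3.3.** *A bound in fixed dimension.* Let $k\ge6$, $r_k>0$, $J\ge1$ and $0<\tau<1$. We claim that
$$\Lambda(F)\le\frac{\kappa_J+\Delta}{1-\tau}+\frac\Delta\tau,\qquad\Delta=8\gamma_k\exp(-k\,r_k^J/6).\tag{A.8}$$

By Lemma A.2, it suffices to treat a symmetric system with a single block, $D=\rho I_k$ with $\rho=r_k$. Put $\sigma^2=\sum_{j\ge1}\rho^{2j}W_j^2$. The first $k-2$ coordinates of a uniform point on a sphere in $\mathbb R^k$ are uniform on the ball of the same radius. Thus (A.1) gives
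$$\mathbb P\big(|Z|\le t\mid(W_j)_{j\ge0}\big)\le(\sqrt e\,t/\sigma)^{k-2}.\tag{A.9}$$
Let $R=\min(1,eW_0^2/\sigma^2)$. By (A.9) and Lemma A.3 with $n=1$,
$$\mathbb P(|Z|<W_0)\le\mathbb ER\le8\gamma_k.$$

Choose $v_0>0$ with $\nu(|y|\le v_0)=\tau$, and put $L=4\rho^{-J}$. We split $\mu(s)=\mathbb Es(D^{-1}Z)$ according to whether $|Z|>v_0/L$.

On $\{|Z|>v_0/L\}$, use (A.4) with $A=[0,v_0]$. If $0<W_0-|Z|\le v_0$, then
$$\psi_k(|Z|/W_0)\le\Big(\frac L{L+1}\Big)^{k-1}\le e^{-k\rho^J/6}.$$
So this part contributes at most $\tau^{-1}e^{-k\rho^J/6}\,\mathbb P(|Z|<W_0)\le\Delta/\tau$.

For the other part, (A.4) with $u=0$ and $A=(v_0,\infty)$ gives $s\le s(0)\le p/(1-\tau)$, where $p=\mathbb P(W_0>v_0)$. By independence, this part contributes at most
$$(1-\tau)^{-1}\,\mathbb P(W_0>v_0,\ |Z|\le v_0/L).$$
The event that $W_0>v_0$ and $W_1,\dots,W_J\le v_0$ has probability $p(1-p)^J\le\kappa_J$. On the rest of $\{W_0>v_0\}$ we have $\sigma\ge\rho^Jv_0$. There the number $\zeta=\sqrt e\,v_0/(L\sigma)$ satisfies $\zeta\le1/2$ and $\zeta^2\le R$. By (A.9), the conditional probability of $|Z|\le v_0/L$ is then at most $2^{4-k}R$. Since $2^{4-k}\le e^{-k/6}$, its expectation is at most $\Delta$. This proves (A.8).

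*Upper bounds.* Choose $k$ with $m=\log k/\gamma_k$. Then $\log k\ge m\gamma_1\to\infty$. Fix $\theta\in(0,1)$ and take $J=\lfloor(1-\theta)m\rfloor$. Then $kr_k^J\ge k^\theta$, so
$$m\Delta\le8\,e^{-k^\theta/6}\log k\to0.$$
Thus $\limsup m\Lambda\le1/(e(1-\theta)(1-\tau))$.

For $\bar\Lambda$, apply (A.8) to $F^\ell$ with the same $k$ and $J=\lfloor(1-\theta)m/\ell\rfloor$. If $J=0$, the bound is trivial with $\kappa_0=1$. We have $\kappa_J\le1/(J+1)\le\ell/((1-\theta)m)$, and the new value of $m\Delta/\ell$ obeys the same bound as above, uniformly in $\ell$. Thus $\limsup m\bar\Lambda\le1/((1-\theta)(1-\tau))$. Let $\theta,\tau\downarrow0$ in both estimates.

*Lower bounds.* In Lemma 4.1 take $J=\lceil(1+\theta)m\rceil$ and $p=1/(J+1)$. By (A.6),
$$\sum_i\sqrt{v_i}\le(2m\gamma_1)^{-1/2}\sum_ii^{-1-\theta}\to0.$$
Hence $\liminf m\Lambda\ge1/(e(1+\theta))$.

For $\bar\Lambda$, take $\ell=\lceil(1+2\theta)m\rceil$, so that $\sum_ir_i^\ell\le e^{-\theta m\gamma_1}\sum_ii^{-1-\theta}\to0$. Give $F_\eta$ standard Gaussian innovations. Its skeleton has Gaussian innovations with a covariance $\Omega_\eta$, whose limit as $\eta\downarrow0$ commutes with $F_0$. After whitening, the skeleton has matrix $\Omega_\eta^{-1/2}F_\eta^\ell\Omega_\eta^{1/2}\to F_0^\ell$. The proof of Lemma 4.1, with $p=1$ and $J=0$, uses only this convergence. It gives $\ell\,\bar\Lambda(F)\ge\Gamma(F^\ell)\to1$. Let $\theta\downarrow0$ in both estimates. ∎

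**Proof of Theorem 3.4.** The inequality is trivial for nilpotent $F$. Otherwise take a symmetric system with blocks of size one, where $D$ lists the nonzero $r_i$. Put $\delta=s(0)$. Then $s\le\delta$, and (A.3) gives $Q\ge\delta\nu$. We may therefore mark each innovation independently with probability $\delta$, a marked innovation having law $\nu$.

The event that none of $\epsilon_0,\dots,\epsilon_{J-1}$ is marked contributes at most $\delta(1-\delta)^J\le\kappa_J$ to $\mathbb Es(X)$.

Otherwise let $j<J$ be the first marked index. Condition on the marks and on the other innovations. For some $w$, the conditional expectation of $s(X)$ is
$$\int s(D^jy+w)\,b(y)\,dy\le\int s(D^jy)\,b(y)\,dy\le\int q\big((I+D^{j+1})y\big)\,dy\le\prod_i(1+r_i^J)^{-1},$$
by (A.5) and (A.3). This proves the inequality. Its last term tends to zero when $\sum_ir_i^J\to\infty$.

If $\sum_ir_i^{J+1}\to0$ for some fixed $J\ge0$, then $r_1\to0$ and $\sum_i\sqrt{v_i}\to0$. Lemma 4.1 with $p=1/(J+1)$ gives $\liminf\Lambda\ge\kappa_J$. ∎

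**Proof of Theorem 3.5.** Lemma 4.1 with $p=1$ and $J=0$ gives $\Lambda_{\rm lc}\ge\Gamma$.

For the upper bounds, let $r_k>0$. Take a symmetric system with blocks of size one, $D=\mathrm{diag}(r_1,\dots,r_k)$, and a log-concave probability density $q$.

We use the Prékopa–Leindler inequality in logarithmic coordinates, a standard device for such functions (see [6]). Let $f,g,h\ge0$ be even in each coordinate, with $f(x)g(y)\le h(\sqrt{xy})^2$ on the positive orthant, where products and roots are taken coordinatewise. Then $\int f\int g\le(\int h)^2$.

On the positive orthant, (A.3), log-concavity and the arithmetic–geometric mean inequality give
$$s(x)q(x)\,b(y)\le q(x)\,q(y+Dx)\le q\Big(\frac{(I+D)x+y}2\Big)^2\le q\big((I+D)^{1/2}\sqrt{xy}\big)^2 .$$
Hence $\int sq\le1/\det(I+D)$. By (A.5), $\mu(s)\le\int sq$. Taking all the nonzero $r_i$ proves the first bound.

In the same way,
$$q(0)\,s(x)\,b(y)\le q\Big(\frac{Dx+y}2\Big)^2\le q\big(D^{1/2}\sqrt{xy}\big)^2,$$
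so $\int s\le1/(q(0)\det D)$.

For a log-concave density $f$ on $\mathbb R^k$, the number $\|f\|_\infty^{1/k}(\det\mathrm{Cov}f)^{1/(2k)}$ lies between two positive absolute constants [10]. The law $\mu$ is log-concave. The covariance of $Q$ is diagonal, so $\det\mathrm{Cov}\,\mu=\det\mathrm{Cov}\,Q\,/\prod_{i\le k}(1-r_i^2)$. Bounding $\mu(s)$ by $\int s$ times the supremum of the density of $\mu$, we get
$$\Lambda_{\rm lc}\le\prod_{i\le k}\frac{C\sqrt{1-r_i^2}}{r_i}\tag{A.10}$$
for an absolute constant $C\ge1$.

Put $H=\log(1/\Lambda_{\rm lc})$, and let $k$ be the number of indices with $r_i\ge1/2$. The first bound gives $\sum_i\log(1+r_i)\le H$, and so $k\le H/\log(3/2)$. By (A.10),
$$-\tfrac12\sum_{i\le k}\log(1-r_i^2)\le H+k\log(2C).$$
For $r<1/2$ we have $-\frac12\log(1-r^2)\le\log(1+r)$. Therefore
$$\log\frac1\Gamma=\sum_i\log(1+r_i)-\frac12\sum_i\log(1-r_i^2)\le\Big(3+\frac{\log(2C)}{\log(3/2)}\Big)H,$$
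which is the bound $\Lambda_{\rm lc}\le\Gamma^c$. ∎
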